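# The Price of Stochastic Search in Risk-averse Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse robust training has been credited with a generalisation error that grows only logarithmically with dimension. That analysis fixes the perturbation distribution, whereas the PRASS algorithm adapts it to the network by $K$ steps of stochastic search with $M$ samples each. We bound the cost of this adaptation. We consider bounded losses, search over a Gaussian mean with a smooth increasing shape function, and classes whose Rademacher complexity on $N$ points is at most $1/\sqrt N$. In $d$ dimensions, one step with two samples can already force a generalisation gap of order $\sqrt{d/N}$. If $\ln^{3/2}M\lesssim K\le M$ and the perturbation radius is $\gtrsim\sqrt{\ln M}$ standard deviations, the gap can be of order $\sqrt{KM/(N\ln M)}$, even in the plane. Both lower bounds, capped at a constant, hold for ReLU networks and extend to the excess risk of every proper learner. Conversely, the gap is always $\tilde O(\sqrt{K(d+M)/N})$, and none of these exponents can be reduced. Adding Gaussian noise to the search scores removes $d$ from this bound, which then matches the second lower bound up to logarithms.

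## 1 Introduction

Training against random perturbations is attractive partly because it appears to need less data than training against an adversary [Wang *et al.*, 2021; Robey *et al.*, 2022]. Zhang *et al.* [2024] develop this view in PRASS, which minimises the Entropic Value-at-Risk (EVaR) of the loss around each input. Their Theorem 1 bounds the generalisation gap by the ordinary Rademacher complexity of the network class. They contrast the resulting logarithmic dependence on dimension with the factor $\sqrt d$ known for the adversarial risk [Yin *et al.*, 2019].

That theorem treats perturbations drawn independently of the network. The algorithm, however, first moves the perturbation distribution towards high loss by adaptive stochastic search [Zhou and Hu, 2014]. We ask how far the guarantee extends to the objective that results, and find two obstacles.

Firstly, the search averages random vectors with weights set by the network. The length of this average is very sharply concentrated in high dimension. The network can therefore read its own earlier outputs from later samples, with precision about $1/\sqrt d$.

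Secondly, the search accumulates evidence. A slope of about $1/\sqrt{KM}$ in the loss can decide where it ends.

Each effect turns a tiny difference between two networks into a constant difference between their objectives. Our contributions, for the Gaussian search specified in Section 3, are as follows.

**(C1)** For $1\le K\le M$ and a radius of at least one standard deviation, the search can inflate the gap by a factor of order $\sqrt d/(M\sqrt{\ln M})$. Hence no bound polylogarithmic in $d$ follows from Rademacher complexity alone.

**(C2)** For $\ln^{3/2}M\lesssim K\le M$ and a radius $\gtrsim\sqrt{\ln M}$, it can inflate the gap by a factor of order $\sqrt{KM/\ln M}$. Throughout this range, the worst-case inflation is at least of order $d^{1/6}$.

**(C3)** Up to logarithms, the inflation never exceeds $\sqrt{K(d+M)}$, or $\sqrt{KM}$ if the scores are noisy. The proof gives a contraction inequality for procedures that choose their evaluation points adaptively.

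## 2 Related Work

**Fixed Perturbation Distributions.** Wang *et al.* [2021], Raman *et al.* [2023] and Zhang *et al.* [2024] use Lipschitz contraction for losses under fixed noise. Ahmadi *et al.* [2024] allow the worst of finitely many distributions per input. The vector contraction inequality of Foster and Rakhlin [2019] handles Lipschitz functions of several evaluations. In all these results, the evaluation points do not depend on the hypothesis.

**Exact and Iterative Attacks.** Yin *et al.* [2019] prove dimension-dependent lower bounds for the exact adversarial loss. For that loss, improper learners attain sample complexity linear in the VC dimension [Montasser, 2026; Hanneke and Shaeiri, 2026]. Closest to our question, Farnia *et al.* [2019] bound the gap for a finite-step gradient attack on smooth networks. Their bound contains a geometric sum that can grow exponentially with the number of steps.

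**Noise and Adaptivity.** Pour and Ashtiani [2022] show that composition can destroy capacity bounds and that Gaussian noise restores them, using covers in total variation. Kearns *et al.* [1999] obtain uniform convergence for adaptive policies by counting their behaviours on trajectory trees. Our upper bound builds on both ideas. A fresh cover for every round would give a gap linear in $K$. We reach $\sqrt K$ by placing covers on dyadic blocks of rounds, a decomposition familiar from private counting [Dwork *et al.*, 2010].

We know of no earlier lower bound in $K$, $M$ or $d$ for the generalisation gap of the stochastic search objective.

## 3 Preliminaries

**Loss Classes.** We identify a network $f$ with its loss $g(\mathbf x,y)=\mathcal L(f(\mathbf x),y)\in[0,1]$, where $\mathbf x\in\mathbb R^d$. Classes are taken countable to avoid questions of measurability. For a sample $\mathcal S=(z_1,\dots,z_n)$ and independent uniform signs $\sigma_i$, let
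$$\mathrm{Rad}_{\mathcal S}(\mathcal G)=\frac1n\,\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^n\sigma_i g(z_i).$$

**Definition 1.** Let $B\ge1$. A class $\mathcal G$ has *complexity at most $B$* if $\mathrm{Rad}_{\mathcal S}(\mathcal G)\le B/\sqrt n$ for every $n$ and every sample of $n$ possibly perturbed examples.

This is the usual form of a norm-based bound. By Talagrand's contraction principle, it passes from a network class to its Lipschitz losses.

**Adaptive Stochastic Search.** We search over the mean of a Gaussian with fixed isotropic covariance, and measure lengths in standard deviations. Let $\Pi$ clip each coordinate to $[-\epsilon,\epsilon]$. For a shape function $S$ and a fixed tilt $\zeta$, put $\psi(t)=\ln S(e^{\zeta t})$. We assume that $\psi$ is continuously differentiable with $\psi'>0$ on $[0,1]$, and write $\Lambda=\max\psi'$.

**Definition 2.** Fix $K\ge1$, $M\ge2$, a step size $\alpha\in(0,1]$ and $\tau\in\{0,1\}$. Given $g$ and $(\mathbf x,y)$, start from $m_1=0$. In round $k$, for $j=1,\dots,M$, compute
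$$u_{k,j}=m_k+\xi_{k,j},\qquad L_{k,j}=g(\mathbf x+\Pi u_{k,j},y),\qquad Y_{k,j}=\psi(L_{k,j})+\tau Z_{k,j},$$
where all $\xi_{k,j}\sim\mathcal N(0,I_d)$ and $Z_{k,j}\sim\mathcal N(0,1)$ are independent. Then update
$$m_{k+1}=m_k+\alpha\sum_{j}p_{k,j}(u_{k,j}-m_k),\qquad p_{k,j}=\frac{e^{Y_{k,j}}}{\sum_l e^{Y_{k,l}}}.\tag{1}$$

The *plain search*, $\tau=0$, is ascent along the Monte Carlo estimate of Eq. 15 of Zhang *et al.* [2024] for this Gaussian family. We call the case $\tau=1$ the *noisy search*. It estimates the same gradient as $M\to\infty$, because the factor $\mathbb Ee^{Z}$ cancels in the ratio.

**Searched Risk.** The last round is summarised by a function $\rho:[0,1]^M\to[0,1]$. We require that $\rho$ is 1-Lipschitz in the maximum norm and lies between the smallest and largest of its arguments. The main example is the empirical EVaR,
$$\rho(L)=\inf_{t>0}\frac1t\ln\Big(\frac1{\gamma M}\sum_je^{tL_j}\Big),\qquad\gamma\in(0,1].$$
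The mean, the maximum and CVaR also qualify. So does the fixed-tilt estimate of Zhang *et al.*, after subtracting a constant.

**Definition 3.** The *searched loss* is $\ell_g(\mathbf x,y)=\mathbb E\,\rho(L_{K+1,1},\dots,L_{K+1,M})$. We write $r_{\mathcal D}(g)$ for its mean under $\mathcal D$, and $R_N(g)$ for its average over $N$ independent examples from $\mathcal D$.

The expectation in $\ell_g$ reflects that the search is rerun at each visit to an example. The same $\ell_g$ appears in both risks, so none of our gaps is due to Monte Carlo bias. Define
$$\mathrm{Gap}_\tau=\sup_{\mathcal G,\mathcal D}\mathbb E\sup_{g\in\mathcal G}\big(r_{\mathcal D}(g)-R_N(g)\big),\qquad
\mathcal E_N(\mathcal G)=\inf_{\hat g}\sup_{\mathcal D}\Big(\mathbb E\,r_{\mathcal D}(\hat g)-\inf_{g\in\mathcal G}r_{\mathcal D}(g)\Big).$$
In the first quantity, $\mathcal G$ ranges over classes of complexity at most 1. In the second, $\hat g$ ranges over proper learners, that is, possibly randomised rules with output in $\mathcal G$. Empirical risk minimisation shows that $\mathcal E_N(\mathcal G)\le\mathrm{Gap}_\tau$ for finite classes of complexity at most 1.

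Positive constants $c,C$ depend only on $\psi$ and $\alpha$, and may change between occurrences.

## 4 Methodology

This section reduces lower bounds to the construction of two nearly identical networks, gives two such constructions, and then bounds the gap from above.

### 4.1 Lower Bounds via Amplification

**Definition 4.** Let $0<\eta\le1$. An *$(\eta,\kappa)$-amplifier* is a continuous piecewise-linear map $(b,u)\mapsto g_b(u)\in[0,1]$ on $[-1,1]\times\mathbb R^{d-1}$ with two properties. It is $\eta$-Lipschitz in $b$, and the searched losses $\ell_\pm$ of $g_{\pm1}$ at the origin satisfy $\ell_+-\ell_-\ge\kappa$.

A class of complexity 1 can store about $\eta^{-2}$ independent signs at amplitude $\eta$. An amplifier makes each of them visible at amplitude $\kappa$. Appendix A turns this into the following statement.

**Lemma 1.** *If an $(\eta,\kappa)$-amplifier exists, then there is a finite class $\mathcal G$ of ramp losses of ReLU networks, of complexity at most 1, with*
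$$\mathcal E_N(\mathcal G)\ge\frac\kappa{17}\min\Big\{1,\frac1{\eta\sqrt N}\Big\}\quad\text{for every }N.$$
*The adversarial losses of this class also have complexity at most 1, as do its EVaR losses under any fixed distribution on $[-\epsilon,\epsilon]^d$.*

**Theorem 1 (dimension).** *Let $\tau=0$, $d\ge3$, $1\le K\le M$ and $\epsilon\ge1$. There is a class as in Lemma 1 such that, for every $N$,*
$$\mathrm{Gap}_0\ \ge\ \mathcal E_N(\mathcal G)\ \ge\ c\min\Big\{1,\ \frac1M\sqrt{\frac d{N\ln M}}\Big\}.$$

The proof is in Appendix B. It rests on a fact familiar from evolution strategies [Hansen, 2016]: in coordinates that do not affect the weights, update (1) adds variance $\alpha^2\sum_jp_j^2$. Our network writes a sign into this variance during the first round. It reads the sign back in the last round by averaging over coordinates.

**Theorem 2 (search budget).** *Let $\tau\in\{0,1\}$ and $d\ge2$. Suppose that*
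$$C\ln^{3/2}M\le K\le M\qquad\text{and}\qquad\epsilon\ge C\sqrt{\ln M}\tag{2}$$
*for a sufficiently large $C$. There is a class as in Lemma 1 such that, for every $N$,*
$$\mathrm{Gap}_\tau\ \ge\ \mathcal E_N(\mathcal G)\ \ge\ c\min\Big\{1,\ \sqrt{\frac{KM}{N\ln M}}\Big\}.$$

Here the loss is a shallow valley whose floor lies just to one side of the input. The search climbs the slope on which it starts, and only one slope leads to a high plateau. Appendix C gives the proof.

In both theorems, the fixed-noise EVaR and the exact adversarial risk of the same class generalise at rate $1/\sqrt N$. The inflation is therefore caused by the search.

### 4.2 A Contraction Inequality for Stochastic Search

**Theorem 3.** *Let $\mathcal G$ have complexity at most $B$, and put $D_0=d+M$ and $D_1=M$. For every $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{g\in\mathcal G}\big|r_{\mathcal D}(g)-R_N(g)\big|\le CB\sqrt{\frac{KD_\tau}N}\,\ln^4(BNKD_\tau)+\sqrt{\frac{\ln(2/\delta)}{2N}}.$$
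*The expected one-sided gap is at most the first term. For $\tau=1$, both bounds remain valid if the $M$ perturbations of each round are chosen by any fixed randomised rule from the example, the earlier perturbations and their noisy scores.*

No smoothness of the networks in their input is needed. The last sentence covers covariance adaptation, other exponential families and rank-based weights, provided that they use the noisy scores.

The difficulty is a circularity. A cover must be accurate where the search goes, and the search goes where the network sends it. We therefore simulate the search with approximations that have already been chosen. A block of $2^j$ rounds needs accuracy proportional to $2^{-j/2}$, which costs metric entropy proportional to $2^j$. There are about $K/2^j$ such blocks, so each dyadic scale costs only $K$. Appendix D gives the proof.

## 5 Comparison of the Bounds

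**Corollary 1.** *With each rate capped at 1, the worst-case gap is as in Table 1.*

| Search | Regime | Worst-case gap |
|---|---|---|
| Plain | fixed $K\le M$, $\epsilon\ge1$, $d\ge3$ | $\tilde\Theta(\sqrt{d/N})$ |
| Plain | (2) and $2\le d\le M$ | $\tilde\Theta(\sqrt{KM/N})$ |
| Plain | (2) and $d\ge3$ | $\Omega(d^{1/6}/\sqrt N)$ |
| Noisy | (2) and $d\ge2$ | $\tilde\Theta(\sqrt{KM/N})$ |

Table 1: Rates for classes of complexity at most 1. In the last row, the hidden logarithms do not involve $d$.

*Proof.* The first, second and fourth rows combine Theorem 3 with Theorem 1 or 2. For the third, use both lower bounds together with
$$\max\{\sqrt d/M,\sqrt{KM}\}\ge(\sqrt d/M)^{1/3}(KM)^{1/3}=d^{1/6}K^{1/3}\ge c\,d^{1/6}\sqrt{\ln M}.\qquad\square$$

Within (2), no tuning of the Monte Carlo sample size gives the plain search a logarithmic dependence on dimension. One extra scalar Gaussian per sample removes the dependence altogether.

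## 6 Conclusion

The logarithmic generalisation guarantee for fixed-noise EVaR does not extend to the objective produced by stochastic search over a Gaussian mean. That search inflates the gap by at most $\tilde O(\sqrt{K(d+M)})$, and each exponent is necessary. Noisy scores give the dimension-free factor $\tilde O(\sqrt{KM})$, which is tight under (2).

Our lower bounds concern worst-case classes and proper learners. They do not predict the gap of a particular trained network. For the plain search with growing $M\ll d$, the bounds do not match, and the exact joint dependence on $d$, $K$ and $M$ remains open.

## A Proof of Lemma 1

**The class.** Let $n=\lfloor\eta^{-2}\rfloor$ and $\phi(t)=\min\{1,(2-|t|/\epsilon)_+\}$. For $s\in\{\pm1\}^n$, define
$$b_s(\mathbf x)=\sum_{i=1}^n\sum_{o=\pm1}o\,s_i\,\phi(x_1-6\epsilon oi),\qquad G_s(\mathbf x)=g_{b_s(\mathbf x)}(x_2,\dots,x_d).$$
At most one summand is nonzero at any point, so $|b_s|\le1$. The function $1-G_s$ is continuous and piecewise linear, hence a ReLU network. Its ramp loss on the label $+1$ is $G_s$. All our examples carry this label, and $\mathcal G=\{G_s\}$.

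**Complexity.** On any $\ell_\infty$ ball of radius $\epsilon$, the function $G_s$ depends on at most one sign $s_i$. Flipping that sign changes it by at most $2\eta$. If $n_i$ points of $\mathcal S$ depend on $s_i$, then
$$\mathrm{Rad}_{\mathcal S}(\mathcal G)\le\frac\eta{|\mathcal S|}\sum_i\sqrt{n_i}\le\eta\sqrt{\frac n{|\mathcal S|}}\le\frac1{\sqrt{|\mathcal S|}}.$$
The same argument applies to the supremum and to the EVaR over the ball, since both are 1-Lipschitz in the supremum norm.

**Excess risk.** We use Assouad's method. The searched loss of $G_s$ at $\mathbf x_{i,o}=(6\epsilon oi,0,\dots,0)$ is $\ell_+$ if $o=s_i$, and $\ell_-$ otherwise. Put $\vartheta=\frac13\min\{1,\sqrt{n/N}\}$. For $t\in\{\pm1\}^n$, let $\mathcal D_t$ choose $i$ uniformly and set $o=-t_i$ with probability $(1+\vartheta)/2$. The excess risk of $G_s$ is then at least $\kappa\vartheta\,|\{i:s_i\ne t_i\}|/n$.

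If $t$ and $t'$ differ in one coordinate, then
$$\mathrm{KL}(\mathcal D_t^N\,\|\,\mathcal D_{t'}^N)=\frac{N\vartheta}n\ln\frac{1+\vartheta}{1-\vartheta}\le\frac{3N\vartheta^2}n\le\frac13.$$
By Pinsker's inequality, their total variation distance is below $1/2$. For uniform $t$, any learner therefore gets each coordinate wrong with probability at least $1/4$. Its expected excess risk is at least $\kappa\vartheta/4$, and $n\ge1/(2\eta^2)$ gives the claim. $\square$

## B Proof of Theorem 1

Put $h=\min\{1/2,1/(4\Lambda)\}$. For $0<\eta\le h/2$, let $a_\pm=\exp(\psi(h\pm\eta)-\psi(0))$. Then
$$1+c\le a_-<a_+\le2,\qquad c\eta\le a_+-a_-\le C\eta.$$

### B.1 Separating the Variances

Suppose that a fraction $x$ of the $M$ unnormalised weights equal $a\in[1,2]$, and the others equal 1. Then $M\sum_jp_j^2=F(x,a)$, where
$$F(x,a)=1+\frac{x(1-x)(a-1)^2}{(1+x(a-1))^2}.$$
Its derivatives are
$$\partial_aF=\frac{2x(1-x)(a-1)}{(1+x(a-1))^3},\qquad\partial_xF=\frac{(a-1)^2(1-x(a+1))}{(1+x(a-1))^3}.$$
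The maximum over $x$ is $F^*(a)=(1+a)^2/(4a)$, attained at $x=1/(1+a)$. In particular, $1\le F\le9/8$.

**Lemma 2.** *There are constants $c_1,C_1$ with the following property. If $\eta\le c_1/M$ or $\eta\ge C_1/M$, then there are $q\in(0,1/2]$ and $X_\pm\subseteq\{0,1/M,\dots,1\}$ such that:*

*(a) $|F(x,a_+)-F(x',a_-)|\ge c\eta$ for all $x\in X_+$ and $x'\in X_-$;*

*(b) if $Mx\sim\mathrm{Bin}(M,q)$, then $\mathbb P(x\in X_+)-\mathbb P(x\notin X_-)\ge2^{-11}$.*

*Proof.* Suppose first that $\eta\ge C_1/M$. Take $q=1/(1+a_+)$, let $X_-$ be the whole grid, and let $X_+=\{x:|x-q|\le M^{-1/2}\}$. Chebyshev's inequality gives $\mathbb P(x\in X_+)\ge3/4$, which proves (b). Since $\partial_x^2F$ is bounded,
$$F(x,a_+)-F(x',a_-)\ge F^*(a_+)-F^*(a_-)-C/M\ge c\eta-C/M.$$
This proves (a) when $C_1$ is large.

Now suppose that $\eta\le c_1/M$. Take $q=2^{-9}$ and
$$X_-=\{x:x\le\max(1/M,1/4)\},\qquad X_+=\{x\in X_-:x\ge q/2\}.$$
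Outside $X_-$ we have $Mx(Mx-1)\ge M^2/32$. The left side has mean at most $M^2q^2$, so $\mathbb P(x\notin X_-)\le32q^2=q/16$. Also $\mathbb P(x\ge q/2)\ge q/2$, because $x\le1$ has mean $q$. The difference in (b) is therefore at least $3q/8\ge2^{-11}$.

If $x=x'$, then (a) follows from $\partial_aF\ge c$ on $[q/2,1/2]\times[a_-,a_+]$. If $x\ne x'$, then $|F(x,a_+)-F(x',a_+)|\ge c/M$. For $M\ge4$ this follows from $\partial_xF\ge c$ on $[0,1/4]$, and for $M\le3$ from the formula for $F$. Replacing $a_+$ by $a_-$ in the second term changes it by at most $C\eta$. This proves (a) when $c_1$ is small. $\square$

### B.2 The Network

Assume that Lemma 2 applies to $\eta$. Write the input of the amplifier as $(v,w)\in\mathbb R\times\mathbb R^{d-2}$. With $Z\sim\mathcal N(0,1)$, set
$$A(w)=\frac1{d-2}\sum_i\min\{|w_i|,1\},\qquad\mu(t)=\mathbb E\min\Big\{|Z|\sqrt{1+\alpha^2t/M},\,1\Big\}.$$
Differentiation gives $\mu'(t)\ge c/M$ on $[0,2M]$. This interval contains the sets
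$$T_0=[0,K-7/8],\qquad T_\pm=\{K-1+F(x,a_\pm):x\in X_\pm\}.$$
By Lemma 2(a) and $F\ge1$, the set $T_+$ has distance at least $c\eta$ from $T_0\cup T_-$. Hence, for $r_0=c\eta/M$ with $c$ small, there are $(1/r_0)$-Lipschitz piecewise-linear maps $\chi,\omega:\mathbb R\to[0,1]$ such that:

- $\chi=1$ within distance $r_0$ of $\mu(0)$, and $\chi=0$ on $[\mu(1)-r_0,\infty)$;
- $\omega=1$ within distance $r_0$ of $\mu(T_+)$, and $\omega=0$ within distance $r_0$ of $\mu(T_0\cup T_-)$.

Choose $v_*<0.68$ with $\mathbb P(|Z|\le v_*)=q$. Let $\pi(v)$ equal 1 for $|v|\le v_*$, equal 0 for $|v|\ge v_*+2^{-14}/M$, and be linear in between. Define
$$g_b(v,w)=\max\Big\{\min\{h+\eta b,\ \pi(v),\ \chi(A(w))\},\ \omega(A(w))\Big\}.$$
This map is $\eta$-Lipschitz in $b$. Clipping its input at $\epsilon\ge1$ does not change it.

### B.3 Running the Search

Fix $b=\pm1$. Consider an *ideal run* that uses the same Gaussian variables as the real one, but prescribed weights. In round 1, samples with $|v|\le v_*$ have unnormalised weight $a_b$, and the others have weight 1. In later rounds the weights are uniform. Let $x$ be the fraction of first-round samples with $|v|\le v_*$, so that $Mx\sim\mathrm{Bin}(M,q)$.

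Condition on the first-round $v$-coordinates. All ideal weights are then fixed, and (1) gives
$$w_{k,j}\sim\mathcal N\big(0,(1+\alpha^2t_k/M)I\big),\qquad t_1=0,\qquad t_k=k-2+F(x,a_b)\quad(k\ge2).$$
There are at most $2M^2$ samples. By Hoeffding's inequality, all of them satisfy $|A(w_{k,j})-\mu(t_k)|\le r_0$, except with probability at most $4M^2e^{-2(d-2)r_0^2}$. This is at most $2^{-14}$ provided that
$$\eta\ge\eta_0:=C_2M\sqrt{(\ln M)/d}$$
for a large constant $C_2$. The probability that some first-round sample has $0<\pi(v)<1$ is also at most $2^{-14}$.

Exclude these two events. The losses at the ideal samples of round 1 are $h+\eta b$ when $|v|\le v_*$, and 0 otherwise. In rounds $2,\dots,K$ they are all 0, since $t_k\in[1,K-7/8]$. By induction on the rounds, the real run coincides with the ideal one.

In round $K+1$, every loss equals 1 if $b=1$ and $x\in X_+$. Every loss equals 0 if $b=-1$ and $x\in X_-$. Lemma 2(b) now gives
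$$\ell_+-\ell_-\ge\mathbb P(x\in X_+)-\mathbb P(x\notin X_-)-2^{-12}\ge2^{-12}.$$

It remains to choose $\eta$. Take $\eta=C_1/M$ if $c_1/M<\eta_0<C_1/M$, and $\eta=\eta_0$ otherwise. Then $\eta_0\le\eta\le C\eta_0$. If this choice exceeds $h/2$, then $\eta_0\ge c$, and we use instead the $(1/2,1)$-amplifier $g_b\equiv(1+b)/2$. In either case, Lemma 1 proves the theorem. $\square$

## C Proof of Theorem 2

Choose large constants $C_3$, $C_4$ and $C_5$, in that order, and set
$$R=C_3\sqrt{\ln M},\qquad\lambda=\frac{C_5\ln M}K,\qquad\theta=\sqrt{\frac{C_4}{\lambda M}}.$$
If the constant in (2) is large enough, then
$$M\ge16,\qquad R\ge2,\qquad\epsilon\ge7R,\qquad6R\lambda\le1/8,\qquad M^{-1/2}\le\theta\le1.$$

**Lemma 3.** *Let $R\le R'\le6R$, and let $g:\mathbb R\to[0,1]$ be piecewise linear and 1-Lipschitz. Suppose that $g$ is even on $[-R,R]$, constant on $(-\infty,-R]$, nondecreasing on $[0,\infty)$, and has slope at least $\lambda$ on $[0,R']$. Run the search on $g$ without clipping, from $m_1=\theta$. With probability at least $0.9$, we have $m_{K+1}\ge R'-R$, and also $m_k>0$ and $|\xi_{k,j}|\le R$ for all $k\le K+1$ and all $j$.*

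*Proof.* Consider one round with mean $m$. Put $X=\sum_jp_j\xi_j$ and $V=\psi\circ g$. Let $q_j=e^{\tau Z_j}/\sum_le^{\tau Z_l}$, which is independent of $\xi$. Then $e^{-\Lambda}q_j\le p_j\le e^{\Lambda}q_j$. The AM–GM inequality gives $q_j\le e^{\tau(Z_j-\bar Z)}/M$, where $\bar Z$ is the average of the $Z_l$. Hence $\mathbb E\sum_jq_j^2\le e^2/M\le1/2$.

*Drift.* Let $\varphi$ be the standard normal density. Gaussian integration by parts gives
$$\mathbb EX=\int w(u)V'(u)\varphi(u-m)\,du,\qquad w(u)=M\,\mathbb E[p_1(1-p_1)\mid u_1=u].$$
Here $w(u)\ge e^{-2\Lambda}(1-\mathbb E\sum_jq_j^2)\ge c$. Moreover, $w$ depends on $u$ only through $g(u)$. Thus $wV'$ is odd on $[-R,R]$, zero below $-R$, and nonnegative above 0. For $m\ge0$, pairing $u$ with $-u$ gives
$$\mathbb EX\ge c\lambda\int_0^{R'}\varphi(u-m)(1-e^{-2um})\,du.$$
When $m\le R'$, we may restrict the integral to a unit subinterval of $[1,R']$ lying within distance 2 of $m$. The drift $\mu(m)=\alpha\,\mathbb EX$ therefore satisfies
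$$\mu(m)\ge0\quad(m\ge0),\qquad\mu(m)\ge c_2\lambda\min\{m,1\}\quad(0\le m\le R').\tag{3}$$

*Variance.* We have $\partial_{\xi_j}X=p_j(1+V'(u_j)(\xi_j-X))$ and $\partial_{Z_j}X=\tau p_j(\xi_j-X)$. Also $X^2\le e^\Lambda\sum_lq_l\xi_l^2$. The Gaussian Poincaré inequality gives
$$\mathrm{Var}\,X\le C\,\mathbb E\sum_jq_j^2\Big(1+\xi_j^2+\sum_lq_l\xi_l^2\Big)\le\frac CM.$$
Neither this constant nor $c_2$ depends on $C_3,C_4,C_5$.

*Escape.* Write $m_{k+1}=\theta+\sum_{l\le k}\mu(m_l)+W_k$. Then $W$ is a martingale whose increments have variance at most $C/M$. For positive nondecreasing $b_k$, the Hájek–Rényi inequality [Chow, 1960] gives
$$\mathbb P(\exists k\le K:|W_k|\ge b_k)\le\frac CM\sum_{k\le K}b_k^{-2}.$$
For $b_k=\frac\theta4(1+c_2\lambda k)$, this is at most $C/C_4$. For $b_k=R/4$, it is at most $C/C_3^2$, since $K\le M$. Finally, some $|\xi_{k,j}|$ exceeds $R$ with probability at most $4M^2e^{-R^2/2}$. For large $C_3$ and $C_4$, these three probabilities sum to at most $0.1$. Exclude the three events.

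Put $z_k=\frac34\theta+\frac12\sum_{l<k}\mu(m_l)$. If $m_1,\dots,m_k\in[\theta/2,R']$, then (3) gives $\frac12\sum_{l\le k}\mu(m_l)\ge c_2\lambda\theta k/4$. The first bound on $W_k$ then yields $m_{k+1}\ge z_{k+1}\ge3\theta/4$. By induction, until the mean first exceeds $R'$, we have
$$m_k\ge z_k\ge\tfrac34\theta,\qquad z_{k+1}\ge z_k+\tfrac12c_2\lambda\min\{z_k,1\}.$$
The mean therefore exceeds $R'$ within $C(\ln(1/\theta)+R)/\lambda$ steps. This is at most $K$ when $C_5$ is large. From then on, (3) and $|W_k|<R/4$ keep the mean above $R'-R/2>0$, again by induction. $\square$

The amplifier uses a single coordinate $v$:
$$g_b(v)=\lambda\,\big|\mathrm{clip}_{[-R,6R]}(v+\theta b)\big|+\tfrac12\,\mathrm{clip}_{[0,1]}(v-2R).$$
It takes values in $[0,1]$ and is unchanged by clipping $v$ at $\epsilon\ge7R$. It is $\eta$-Lipschitz in $b$ with
$$\eta=\lambda\theta=\sqrt{\frac{C_4C_5\ln M}{KM}}.$$

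For $b=1$, use the coordinate $u=v+\theta$. Lemma 3 applies with $R'=6R$. With probability at least $0.9$, every last-round sample has $v\ge4R-1\ge2R+1$, and so has loss at least $1/2$. Thus $\ell_+\ge0.45$.

For $b=-1$, use the coordinate $u=\theta-v$. On $u\ge-R$, the loss equals $\lambda\min\{|u|,R\}$. Apply Lemma 3 to the latter function with $R'=R$. With probability at least $0.9$, its run samples only points $u>-R$, and so coincides with the run on $g_{-1}$. Thus $\ell_-\le\lambda R+0.1\le0.25$.

We have an $(\eta,1/5)$-amplifier, and Lemma 1 proves the theorem. $\square$

## D Proof of Theorem 3

### D.1 Covers That Fail Rarely

The next lemma follows the route from Rademacher complexity to covering numbers used by Srebro *et al.* [2010].

**Lemma 4.** *Let $\mathcal G$ have complexity at most $B$, let $\nu$ be a distribution on perturbed examples, and let $a,p\in(0,1/2]$. There is $\mathcal C\subseteq\mathcal G$ with*
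$$\ln|\mathcal C|\le C(B/a)^2\ln^2\frac B{ap}$$
*such that every $g\in\mathcal G$ has some $h\in\mathcal C$ with $\nu(|g-h|>a)\le p$.*

*Proof.* A set shattered with margin $a/8$ has Rademacher complexity at least $a/8$. The fat-shattering dimension at that margin is therefore $v\le64B^2/a^2$. By Alon *et al.* [1997], a $[0,1]$-valued class with this dimension has, on any $n$ points, an $(a/2)$-cover in the maximum norm of logarithmic size at most $C(1+v)\ln^2(2n/a)$.

Suppose that $J\ge2$ functions satisfy $\nu(|g-g'|>a)>p$ in pairs. Draw $n=\lceil2p^{-1}\ln J\rceil$ points from $\nu$. By a union bound, with positive probability every pair differs by more than $a$ at one of them. Hence
$$\ln J\le C(B/a)^2\ln^2\frac{C\ln J}{ap}.$$
This first bounds $\ln J$ by a polynomial in $B/(ap)$. Substituting back gives the stated bound. Take $\mathcal C$ to be a maximal such family. $\square$

### D.2 Change of Measure

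Fix the $N$ examples and an accuracy $\beta\in[1/N,1]$. Let $T\le2K$ be the least power of two with $T\ge K+1$, and continue the search to round $T$. Put
$$H=1+\log_2T,\qquad p_*=\frac1{6MT^4N^4},\qquad R_*=\sqrt d+\sqrt M+\sqrt{2\ln(1/p_*)}.$$
Let $A=4+4\Lambda^2e^{2\Lambda}R_*^2$ if $\tau=0$, and $A=4+\Lambda^2M$ if $\tau=1$. With $\mathsf L=\ln(BNKD_\tau)$, we have $A\le CD_\tau\mathsf L$ and $H\le C\mathsf L$.

A *schedule* specifies which function is evaluated in each round. We run it on a uniformly chosen example $i$. Write $U_l=(u_{l,j})_j$ and $Y_l=(Y_{l,j})_j$. The *transcript up to round $k$* is $(i,U_1,Y_1,\dots,Y_{k-1},U_k)$, with the $Y_l$ omitted if $\tau=0$. Its law depends only on the schedule before round $k$.

When $\tau=0$, call round $l$ *regular* if the matrix with columns $u_{l,j}-\bar u_l$ has operator norm at most $R_*$, where $\bar u_l$ is the average of the round. A standard Gaussian $d\times M$ matrix has norm above $\sqrt d+\sqrt M+t$ with probability at most $e^{-t^2/2}$ [Davidson and Szarek, 2001], and centring does not increase the norm. Under any schedule, each round is therefore regular with probability at least $1-p_*$. When $\tau=1$, call every round regular.

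**Lemma 5.** *Let $P$ and $Q$ be the laws of the transcript up to round $k$ under the constant schedule $g$ and a schedule $(g_l)_{l<k}$. For $l<k$, let $E_l$ be an event determined by $(i,U_l)$, on which round $l$ is regular and $|g-g_l|\le b_l$ at its $M$ query points. Suppose that $A\sum_{l<k}b_l^2\le\beta^2$. Then there is a law $Q'$ that agrees with $Q$ on subsets of $\bigcap_{l<k}E_l$ and satisfies*
$$\mathbb E_{Q'}(dP/dQ')^2\le e^{\beta^2}.$$
*The same holds conditionally on $i$.*

*Proof.* Under either law, each vector in the transcript is conditionally Gaussian with identity covariance, and its mean is a function of the past. We compare these means along a common transcript.

If $\tau=1$, the conditional law of each $U_l$ is the same under $P$ and $Q$. On $E_l$, the means of $Y_l$ differ by a vector of squared norm at most $M\Lambda^2b_l^2\le Ab_l^2$.

If $\tau=0$, let $p_l,p_l'$ be the two weight vectors, and let $\Delta_l$ be the difference of the two search means. By (1),
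$$\Delta_{l+1}=(1-\alpha)\Delta_l+\alpha e_l,\qquad e_l=\sum_j(p_{l,j}-p_{l,j}')(u_{l,j}-\bar u_l).$$
Along the segment joining the two score vectors, every weight is at most $e^\Lambda/M$. Differentiating along it gives $|p_{l,j}-p'_{l,j}|\le2\Lambda e^\Lambda b_l/M$ on $E_l$. Regularity then gives $M\|e_l\|^2\le Ab_l^2$. By convexity, $\|\Delta_{l+1}\|^2\le(1-\alpha)\|\Delta_l\|^2+\alpha\|e_l\|^2$. Since $\Delta_1=0$, on $E_1\cap\dots\cap E_r$ we obtain
$$\sum_{l\le r}M\|\Delta_{l+1}\|^2\le\sum_{l\le r}M\|e_l\|^2\le\beta^2.$$
The left side is the total squared difference of the conditional means of $U_2,\dots,U_{r+1}$.

In both cases, let $Q'$ use the conditional laws of $Q$ until some $E_l$ is seen to fail, and those of $P$ afterwards. Let $v_t$ be the successive differences between the conditional means under $P$ and $Q'$. Then $\sum_t\|v_t\|^2\le\beta^2$ along every transcript. In terms of the standard Gaussian innovations $n_t$ of $Q'$,
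$$(dP/dQ')^2=\exp\Big(\sum_t\big(2\langle v_t,n_t\rangle-2\|v_t\|^2\big)\Big)\exp\Big(\sum_t\|v_t\|^2\Big).$$
The first factor has mean 1 given $i$, and the second is at most $e^{\beta^2}$. $\square$

### D.3 The Dyadic Code

For $1\le t\le T$, let $I_t$ be the block of consecutive rounds that ends at $t$ and whose length is the largest power of two dividing $t$. We use three elementary facts.

- The binary expansion of $k-1$ partitions $\{1,\dots,k-1\}$ into at most $H$ blocks $I_s$, all with $s<k$.
- Each round $k$ lies in at most $H$ blocks $I_s$, all with $s\ge k$.
- Consequently, $\sum_t|I_t|\le TH$.

Put $a_t=\beta/\sqrt{AH|I_t|}$. We encode $g\in\mathcal G$ by a sequence $h_1,\dots,h_T\in\mathcal G$, built inductively.

Given $h_1,\dots,h_{t-1}$, consider the schedule that uses $h_s$ on each block $I_s$ in the partition of $\{1,\dots,t-1\}$. Let $Q_t$ be the law of its transcript up to round $t$. Let $\nu_t$ be the law, under $Q_t$, of a uniformly chosen labelled query point of round $t$. Fix a cover from Lemma 4 for $\bar\nu_t=\frac1t\sum_{k\le t}\nu_k$, with parameters $a_t$ and $p_*$. Choose $h_t$ in it so that
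$$\bar\nu_t(|g-h_t|>a_t)\le p_*.\tag{4}$$

**Size.** The cover at step $t$ depends on $g$ only through $h_1,\dots,h_{t-1}$. The logarithm of the number of possible sequences is therefore at most
$$\sum_t\frac{CB^2\mathsf L^2}{a_t^2}\le\frac{CB^2\mathsf L^2AH^2T}{\beta^2}\le\frac{CB^2KD_\tau\mathsf L^5}{\beta^2}.\tag{5}$$

**Accuracy along the true search.** Fix $g$ and its whole sequence, which is deterministic. Let $P$ be the law of the search on $g$. Let $E_k$ be the event that round $k$ is regular and that $|g-h_s|\le a_s$ at all its query points, for every $s$ with $k\in I_s$.

For such $s$ we have $s\ge k$, so $\nu_k\le T\bar\nu_s$. By (4) and $H\le T$,
$$Q_k(E_k^c)\le(HMT+1)p_*\le2MT^2p_*.$$
Lemma 5 applies to $P$ and $Q_k$, because each of the at most $H$ blocks in the schedule contributes $A|I_s|a_s^2=\beta^2/H$. The Cauchy–Schwarz inequality gives
$$P(E_1\cap\dots\cap E_{k-1}\cap E_k^c)\le\sqrt{e\,Q_k(E_k^c)}\le\frac1{TN^2}.$$
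Let $E=\bigcap_{k\le T}E_k$. Summing over $k$ gives $P(E^c)\le N^{-2}$. Hence $P(E^c\mid i)\le1/N\le\beta$ for every example $i$.

**Accuracy of the searched loss.** Condition on $i$, and let $Q$ be the law under the constant schedule $h_T$. Since $I_T=\{1,\dots,T\}$ and $ATa_T^2\le\beta^2$, Lemma 5 applies again. It gives a law $Q'$ that agrees with $Q$ on subsets of $E$, with
$$\mathrm{TV}(P,Q')\le\tfrac12\sqrt{e^{\beta^2}-1}\le\beta.$$
In particular, $Q(E^c)\le2\beta$. On $E$, the values of $\rho$ computed in round $K+1$ from $g$ and from $h_T$ differ by at most $a_T\le\beta$. Therefore
$$|\ell_g(\mathbf x_i,y_i)-\ell_{h_T}(\mathbf x_i,y_i)|\le\mathrm{TV}(P,Q')+a_T+\max\{P(E^c),Q(E^c)\}\le4\beta.$$

**Conclusion.** On every sample, the searched losses have a $4\beta$-cover in the maximum norm whose logarithmic size is bounded by (5). Dudley's entropy integral bounds their empirical Rademacher complexity by
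$$\frac CN+CB\sqrt{\frac{KD_\tau\mathsf L^5}N}\int_{1/N}^1\frac{d\beta}\beta\le CB\sqrt{\frac{KD_\tau}N}\,\mathsf L^4.$$
Symmetrisation gives the bound in expectation, and McDiarmid's inequality gives the bound with high probability.

For $\tau=1$, the update rule entered the argument only through the fact that the conditional law of $U_l$, given the earlier transcript, is the same under all schedules. These conditional laws cancel in the likelihood ratio whether or not they are Gaussian. This proves the last assertion of the theorem. $\square$
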